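# Robust Voting under Adversarial Sparsity: Optimal Tolerance from Four Scores per Ballot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse voting, each voter scores a few of $A$ alternatives on a private affine scale. The pattern of who scores what is biased, and malicious voters can aim at its weak spots. Every pattern has a *rigidity* $\rho$: the ratio of malicious to honest ballots, per alternative, at which the honest preference stops being identifiable.

We give a polynomial-time, $L$-Lipschitz resilient rule that, with high probability, recovers the honest preference exactly at every ratio up to $\rho-\varepsilon$, for fixed $\varepsilon>0$. This holds for every fixed ballot size $k\ge4$. An adversary may select the honest ballots among $O(A\log A/L)$ random offers, provided each alternative keeps a constant share of its offers. Honest voters are assumed to agree exactly, up to their scales, on distinct and well-spread scores. For $k=3$ the rule tolerates $\min\{\rho,1/3\}-\varepsilon$. The main step shows that for $k\ge4$, a $(\frac12+\varepsilon)$ honest majority on each alternative confines the preference to polynomially many subspaces of bounded dimension, which can be found efficiently.

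## 1 INTRODUCTION

Allouah, Guerraoui, Hoang and Villemaud [1] asked for voting rules that bound each voter's influence and still undo the differences between voters' scales. Their algorithm, Mehestan, is Lipschitz resilient. It recovers a preference when all voters share it, every two voters have two distinctly scored alternatives in common, and each alternative has enough ballots. They left stronger guarantees open, and conjectured informally that resilience rules out recovering the preference of a mere majority. A stronger guarantee has to deal with two difficulties at once.

**Adversarial sparsity.** With a near-linear number of short ballots, a typical voter shares two alternatives with nobody, so scales cannot be compared pair by pair. Moreover, as [1] stresses, voters choose what they score. Some see only excellent alternatives, and some communities barely meet. A ballot therefore cannot be calibrated by treating it as a representative sample.

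**Malicious voters.** How much fraud can be tolerated depends on the pattern. If two communities are joined by one ballot in a hundred, that many forged ballots can shift one community against the other. The natural goal is a single rule that tolerates, on each pattern, as much as that pattern allows.

### 1.1 Contributions

- We identify the limit on tolerance imposed by a given pattern, its rigidity (Proposition 1).
- We give a rule, Althing, that comes within any fixed $\varepsilon$ of this limit for ballots of fixed size $k\ge4$ (Theorem 2). It is resilient on all inputs and runs in polynomial time. The recovery guarantee covers well-spread preferences and every pattern obtained from random offers by adversarial abstention, as long as each alternative keeps a constant share of its offers.
- We prove a list-decoding theorem for the same model, which needs no connectivity or expansion assumption on the pattern (Theorem 1).

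In this model, for $k\ge4$, the honest share needed on each alternative is thus $1/(1+\rho)$, up to $\varepsilon$. Neither resilience nor polynomial time raises it.

### 1.2 Applications

The model describes a platform that proposes a few random items to users who are free to decline. Refusals may depend on topic, popularity or the true scores, and may be coordinated. One example is a fixed-size version of the biased sparsity simulated in [1], where voters accept only sets within the top 80% or within the bottom 80%. Our result concerns what is possible in principle, and its constants are far too large for deployment.

### 1.3 Structure of the Paper

Section 2 sets up the problem and Section 3 presents the primitives. Section 4 describes the rule and its guarantees. Section 5 discusses related work. Appendices A to D contain the remaining proofs.

## 2 VOTING UNDER ADVERSARIAL SPARSITY

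Voter $n$ submits a ballot $v_n\in\mathbb R^{A_n}$, where $A_n\subseteq[A]$ may be empty. We write $x\sim y$ if $x$ is a positive affine image of $y$. A *preference* is a nonconstant vector $\theta\in\mathbb R^A$, and $\bar\theta\sim\theta$ is its representative with minimum $-\frac12$ and maximum $\frac12$. A ballot *supports* $\theta$ if $v_n\sim\theta|_{A_n}$.

Following [1], a rule is *$L$-Lipschitz resilient* if discarding one ballot moves each output score by at most $L$. We prove this bound even for replacing a ballot.

### 2.1 Rigidity

Consider honest ballots that all support $\theta$, and suppose that $d_a\ge1$ of them score alternative $a$. A *$\beta$-attack* adds arbitrary ballots, of any sizes, at most $\beta d_a$ of which score $a$, for each $a$.

**Definition 1 (Rigidity).**
$$\rho=\min_{\theta'\not\sim\theta}\ \max_{a\in[A]}\ \frac{\#\{\text{honest ballots that score } a \text{ and do not support }\theta'\}}{d_a},$$
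where $\theta'$ ranges over preferences.

**Proposition 1.** *Suppose that $\theta$ has distinct entries and honest ballots have size at least three. There are preferences $\theta'\not\sim\theta$, arbitrarily close to $\theta$, such that one profile is a $\rho$-attack both on the honest ballots and on ballots that score the same sets and support $\theta'$. Every rule therefore fails with probability at least $\frac12$ in one of the two cases.*

*Proof.* If $\rho=1$, take any $\theta'\not\sim\theta$. Otherwise let $\theta''$ attain the minimum. It is not an affine image of $\theta$, since no honest ballot supports a decreasing image. So for $t>0$, the vector $\theta'=\theta+t\theta''$ is inequivalent to $\theta$, and every honest ballot supporting $\theta''$ supports it.

For each honest ballot that does not support $\theta'$, add a ballot on the same set that does. The resulting profile is symmetric in $\theta$ and $\theta'$. ∎

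### 2.2 The Sparsity Model

**Definition 2 (Adversarial sparsity).** Fix integers $k\ge3$ and $K\ge1$.

1. Each of $N$ voters is offered an independent uniformly random set of $k$ alternatives. Let $d=Nk/A$.
2. An adversary sees all offers. It chooses $\theta$ and decides who abstains, subject to $d_a\ge d/K$ for all $a$. The other voters are the honest ones. They score their offers and support $\theta$, on scales chosen by the adversary.
3. The adversary adds a $\beta$-attack and orders the voters, abstainers included.

The rule then draws its random seed. It is told nothing about $\theta$, $\beta$, $\rho$ or who is honest. The entries of $\theta$ and all reported scores are integers of absolute value at most $2^B$, where $B$ is public. Polynomial time means polynomial in $A$, $B$, $1/L$ and the number of voters.

By rejection sampling, step 2 can simulate any distribution on $k$-sets whose density is bounded above and whose marginals are bounded below, relative to the uniform distribution.

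**Definition 3 (Spread).** A preference is *$(K,\zeta)$-spread* if its entries are distinct and some positive affine image of it has the following property. For every $t\ge1$, at most a fraction $K/t+\zeta$ of the entries lie outside $[-t,t]$, and at most that fraction lie in any interval of length $1/t$.

For large $A$, independent Gaussian, uniform or Cauchy scores, as used in [1], are $(1,\zeta)$-spread with high probability. This remains true after fine enough rounding.

Rigidity is large whenever the pattern is well connected. Let $\operatorname{vol}(S)=\sum_{a\in S}d_a$, and define the conductance
$$\Phi=\min_{0<\operatorname{vol}(S)\le\operatorname{vol}([A])/2}\ \frac{1}{\operatorname{vol}(S)}\sum_{a\in S}\#\{\text{honest }n:\ a\in A_n\not\subseteq S\}.$$

**Proposition 2.** *For all $k,K,\varepsilon$ there is $C$ such that, if $A\ge C$ and $d\ge C\log A$, the following holds with probability at least $1-A^{-3}$ over the offers. Every play of the adversary in which $\theta$ has distinct entries satisfies $\rho\ge\Phi-\varepsilon$.*

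The proof is in Appendix D.

## 3 DECODING PRIMITIVES

Set $h=\min\{k,4\}$. Let $(\alpha,\beta_k)=(\frac34,\frac13)$ if $k=3$, and $(\alpha,\beta_k)=(\frac12,1)$ if $k\ge4$. Let $\mu$ and $U$ be the uniform probability measures on $[A]$ and $[A]^h$.

### 3.1 The Four-Point Inequality

Pairwise independent points with diffuse heights cannot often be collinear. For four points the bound is one half, which is why an honest majority will suffice.

**Lemma 1.** *Let $p_1,\dots,p_h$ be distinct reals. Let $\nu_1,\dots,\nu_h$ be finitely supported laws on $\mathbb R$, with $\nu_i(I)\le\gamma_i$ for every interval $I$ of length $2\delta$. Suppose that each pair $(X_i,X_j)$, $i\ne j$, is within total variation distance $\omega$ of $\nu_i\otimes\nu_j$. Then*
$$\Pr\big[\exists\text{ affine }\ell\ \ \forall i:\ |X_i-\ell(p_i)|\le\delta\big]\le\alpha+\textstyle\sum_i\gamma_i+O(\omega).$$

*Proof.* Sort and rescale so that $p_1=0<p_2=b<p_3=1$, and $p_4>1$ if $h=4$. Put $w_1=w_2=w_3=1$, $w_4=1/(2p_4-1)$ and $c=w_4p_4\in(\frac12,1)$.

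Let the affine function $\ell_0$ minimize $\sum_iw_i\int|y-\ell_0(p_i)|\,d\nu_i(y)$. By subgradient optimality, there are functions $\sigma_i:\mathbb R\to[-1,1]$, equal to $\operatorname{sign}(y-\ell_0(p_i))$ except at ties, whose means $m_i=\int\sigma_i\,d\nu_i$ satisfy $\sum_iw_im_i=\sum_iw_im_ip_i=0$. Taking $m_4=0$ when $h=3$, this says
$$m_1=-(1-b)m_2+(1-c)m_4,\qquad m_3=-bm_2-cm_4.$$
Let $Q(z)=z_1z_2+\dots+z_{h-1}z_h-z_hz_1$. Substituting,
$$Q(m)=\begin{cases}-(1+b(1-b))\,m_2^2,&h=3,\\ -m_2^2-m_4^2+2(1-b-c)\,m_2m_4,&h=4.\end{cases}$$
Both expressions are nonpositive. Hence $\mathbb E\,Q(\sigma_1(X_1),\dots,\sigma_h(X_h))\le O(\omega)$.

Let $\pi$ be the probability that the points are within $\delta$ of some $\ell$, while none is within $\delta$ of $\ell_0$. On this event the $\sigma_i(X_i)$ are the signs of $\ell-\ell_0$ at the $p_i$. They change at most once, so $Q=h-2$.

On $[-1,1]^h$ the multilinear form $Q$ is at least $-3$ if $h=3$, and at least $-2$ if $h=4$. This gives $4\pi-3\le O(\omega)$ and $4\pi-2\le O(\omega)$, respectively. Finally, some point is within $\delta$ of $\ell_0$ with probability at most $\sum_i(\gamma_i+\omega)$. ∎

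### 3.2 Regular Partitions

The next primitive produces pairwise independence. A partition of $[A]$ into *classes* divides $[A]^h$ into *cells* $Z=C_1\times\dots\times C_h$. For a measure $\nu$ on $[A]^h$, let
$$\operatorname{dev}(\nu,Z)=\max_{i\ne j,\ S\subseteq C_i,\ T\subseteq C_j}\left|\nu\big(Z\cap\{a_i\in S,\ a_j\in T\}\big)-\frac{|S||T|}{|C_i||C_j|}\,\nu(Z)\right|.$$

**Lemma 2.** *Fix $\eta,\xi>0$. Given boundedly many measures of total mass at most $4$, and a partition with boundedly many classes, one can compute in polynomial time a refinement with boundedly many classes such that each measure $\nu$ satisfies*
$$\sum_{Z:\ \nu(Z)\le U(Z)/\eta}\operatorname{dev}(\nu,Z)\le\xi.$$

*Proof.* Alon and Naor [2] give a deterministic polynomial-time algorithm that finds sets attaining the cut norm of a matrix up to an absolute factor $c>0$. Apply it to each measure, each cell in the sum, and each pair of positions. If the best deviations found in the cells sum to at most $c\xi$ for every measure, stop. Otherwise refine the partition by all the sets found.

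Let $f$ and $f'$ be the cellwise densities, with respect to $U$, of an offending measure before and after refinement. Then $\mathbb E\big[|f'-f|\,\mathbf 1_{f\le1/\eta}\big]\ge c\xi$. Since $f$ is a conditional expectation of $f'$,
$$\mathbb E\frac1{1+f'}-\mathbb E\frac1{1+f}=\mathbb E\frac{(f'-f)^2}{(1+f')(1+f)^2}\ge\frac{(c\xi)^2}{5(1+1/\eta)^2}.$$
The inequality follows from Cauchy–Schwarz and $\mathbb E(1+f')\le5$. For each measure the potential $\mathbb E\frac1{1+f}$ lies in $[0,1]$ and never decreases. So the number of refinements is bounded. ∎

### 3.3 Undominated Committees

We keep the number of hypotheses small by holding an election among them.

**Lemma 3** (Jiang, Munagala and Wang [3]; stated in this form in [4]). *Given finitely many weighted rankings of a finite candidate set, and an integer $r\ge1$, there is a committee of at most $r$ candidates with the following property. Each other candidate is ranked above the whole committee by at most a fraction $16/r$ of the weight.*

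For fixed $r$, exhaustive search finds such a committee in polynomial time.

## 4 THE ALGORITHM: ALTHING

### 4.1 Description of Althing

The rule assigns the voters independently and uniformly to $m=\lceil4/(\varepsilon L)\rceil$ groups. Each group runs steps 1 and 2 on its own ballots.

**1. Refinement.** The group maintains a family of score vectors. One of them is approximately right on most alternatives, up to a separate affine map on each well-connected block of the pattern. A round elects a committee from the family, combines its members into short lists of possible scores, and decodes these lists using a regular partition. Each round halves the error.

**2. Exact completion.** After $O(B)$ rounds, the vectors are rounded and the remaining wrong entries are corrected. The unknown affine maps are kept as free parameters, so the group outputs a list of linear subspaces.

**3. Aggregation.** Let $n_a$ be the number of ballots that score $a$. For a preference $\theta'$, let $g(\theta')$ be the fraction of groups that listed a subspace containing it. Define
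$$F(\theta')=\min\Big\{g(\theta'),\ \min_a\frac{\#\{\text{ballots scoring } a\text{ that support }\theta'\}}{\max\{n_a,m\}}\Big\},$$
$$G(\theta')=F(\theta')-\max_{\theta''\not\sim\theta'}F(\theta'').$$
At most one equivalence class has $G>0$. If $\theta'$ belongs to it, output $\min\{1,4G(\theta')/\varepsilon\}\,\bar\theta'$. If there is none, output $0$.

### 4.2 Theoretical Guarantees

**Theorem 1.** *Fix $k\ge3$, $K\ge1$ and $\varepsilon\in(0,\frac13)$. There are a constant $C$ and a deterministic polynomial-time algorithm that, on every profile, outputs subspaces of $\mathbb R^A$ of dimension at most $4K$, each containing the constant vectors.*

*If $A\ge C$ and $d\ge C\log A$, then with probability at least $1-A^{-3}$ over the offers, the following holds. For every play in Definition 2 with $\theta$ being $(K,1/C)$-spread and $\beta\le\beta_k-\varepsilon$, one of the subspaces contains $\theta$.*

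*Sketch of proof (full proof in Appendix B).* Suppose each alternative has a short list that contains an accurate score. Sort the ballots into types, according to which combinations of list entries they accept. In a regular partition, the correct entries are nearly pairwise independent given the cell and the type.

If the correct entries were diffuse within classes, Lemma 1 would allow at most a fraction $\alpha$ of the ballots to accept them. But more than that fraction are honest. A second argument excludes two popular entries that are far apart. One guess per class therefore determines most scores. Lemma 3 prevents the number of guesses from multiplying across rounds.

Our main result follows.

**Theorem 2.** *Fix $k\ge3$, $K\ge1$ and $\varepsilon\in(0,\frac13)$. There is a constant $C$ such that, for every $L\in(0,1]$:*

1. *Althing runs in polynomial time. For every value of its seed, it is $L$-Lipschitz resilient on all inputs.*
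2. *Let $A\ge C$ and $d\ge C\log A/L$. Against any adversary in Definition 2, the following holds with probability at least $1-1/A$. If $\theta$ is $(K,1/C)$-spread and*
$$\beta\le\rho-\varepsilon\quad(k\ge4),\qquad\qquad\beta\le\min\{\rho,\tfrac13\}-\varepsilon\quad(k=3),$$
*then Althing outputs exactly $\bar\theta$.*

The proof is in Appendix C. The output $\bar\theta$ has diameter $1$, so it also meets the nontriviality requirement of [1].

**Optimality.** For $k\ge4$, Proposition 1 shows that $\rho-\varepsilon$ cannot be replaced by $\rho$ on any pattern. This is so even for a rule designed for that pattern, with unlimited time and no resilience requirement.

**Complexity.** The constant $C$ and the exponent of the running time depend only on $k$, $K$ and $\varepsilon$. Lemma 2 makes some of the constants tower-like.

## 5 RELATED WORK

**Calibration.** The closest work is [1]. Its recovery theorem allows every preference, but needs unanimity and pairwise comparability. Tan, Wu, Bei and Xu [5] characterize the reviewer-overlap graphs that guarantee exact recovery under affine scales, without malicious reviewers. Wang and Shah [6] study arbitrary monotone miscalibration.

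**Robust aggregation.** Agarwal, Agarwal, Khanna and Patil [7] characterize identifiability for corrupted Bradley–Terry–Luce comparisons, in the spirit of Proposition 1, and give an efficient algorithm for random comparison graphs. Ma and Olshevsky [8] characterize the graphs on which their filtering algorithm completes a corrupted rank-one matrix. In both problems a measurement relates two unknowns, whereas every equation given by an affine ballot involves at least three. Meister and Valiant [9] relate the tolerable fraud to the ballot size for binary reviews. They use a few verified answers and can query reviewers of a chosen set of items.

**Techniques.** Pairwise independence is a known dividing line for algorithms on sparse random constraint problems [10]. For planted $k$-XOR on arbitrary hypergraphs, the algorithm of [11] uses about $A^{k/2}$ constraints. Here, the ordering of the reals permits a near-linear number.

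For $h=4$, the form $Q$ in Lemma 1 is the CHSH expression [12]. Lemma 2 adapts Scott's bounded-potential proof of sparse regularity [13]. Decoding by enumeration over regularity classes follows Jeronimo, Srivastava and Tulsiani [14]. Our blocks are analogous to the expander partitions of [15], and the random groups are an instance of sample-and-aggregate [16].

## 6 CONCLUSION

In the model of Definition 2, with well-spread preferences, four scores per ballot let an efficient resilient rule approach the identifiability limit of every pattern. We do not know whether the cap of $1/3$ for three scores is necessary. Also open are noisy honest ballots, preferences that are not spread, patterns with unbounded $K$, and practical constants.

## References

1. Y. Allouah, R. Guerraoui, L.-N. Hoang, O. Villemaud. Robust sparse voting. AISTATS, 2024. arXiv:2202.08656.
2. N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
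3. Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC, 2020.
4. M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, K. Wang. Six candidates suffice to win a voter majority. arXiv:2411.03390.
5. S. Tan, J. Wu, X. Bei, H. Xu. Least square calibration for peer reviews. NeurIPS, 2021.
6. J. Wang, N. Shah. Your 2 is my 1, your 3 is my 9: handling arbitrary miscalibrations in ratings. AAMAS, 2019.
7. A. Agarwal, S. Agarwal, S. Khanna, P. Patil. Rank aggregation from pairwise comparisons in the presence of adversarial corruptions. ICML, 2020.
8. Q. Ma, A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. NeurIPS, 2020.
9. M. Meister, G. Valiant. A data prism: semi-verified learning in the small-alpha regime. COLT, 2018.
10. S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. FOCS, 2015.
11. V. Guruswami, J.-T. Hsieh, P. Kothari, P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. FOCS, 2023.
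12. J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.*, 1969.
13. A. Scott. Szemerédi's regularity lemma for matrices and sparse graphs. *Combin. Probab. Comput.*, 2011.
14. F. Jeronimo, S. Srivastava, M. Tulsiani. Near-linear time decoding of Ta-Shma's codes via splittable regularity. STOC, 2021.
15. S. Oveis Gharan, L. Trevisan. Partitioning into expanders. SODA, 2014.
16. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
17. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
18. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

## Appendix A. Preliminaries

**Constants.** In Appendices A and B, $O(\cdot)$ hides factors that depend only on $k,K,\varepsilon$. A small parameter $\eta$ is fixed in Section A.3, and a *constant* may also depend on $\eta$. The parameter $\zeta>0$ is chosen after all constants, so any constant multiple of $\zeta$ is as small as needed. Finally, $C\ge1/\zeta$ is chosen large.

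### A.1 Typical Offers

Call $E\subseteq[A]^h$ *simple* if, for some $p\le1/\zeta$ and some $z:[A]\to\mathbb R^p$, it is defined by a Boolean combination of at most $p$ polynomial inequalities of degree at most $p$ in $z(a_1),\dots,z(a_h)$.

Every set to which we apply this notion is defined by a formula of constant size in a constant number of real attributes per alternative, such as scores, list entries, indicators and class indices. By quantifier elimination, such sets are simple once $\zeta$ is small.

Let $H_0$ be the law of a random ordered $h$-tuple of distinct elements of a random one of the $N$ offers. The offers are *typical* if:

- **(T1)** $H_0(E)\le U(E)+\zeta$ for every simple $E$;
- **(T2)** the matrix $\sum_O\mathbf 1_O\mathbf 1_O^\top$, summed over the offers $O$, is within $\zeta d$ of its expectation in operator norm.

**Lemma 4.** *If $A\ge C$ and $d\ge C\log A$, the offers are typical with probability at least $1-A^{-3}$.*

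*Proof.* Warren's bound [18] implies that $M$ polynomials of degree $D$ in $v\le M$ variables have at most $(cDM/v)^v$ sign patterns, with $c$ absolute. Treat $z$ and the coefficients of the inequalities as the variables. This shows that there are at most $A^{c'A}$ simple sets, where $c'$ depends on $\zeta$.

For each of them, $\mathbb E H_0(E)\le U(E)+h^2/A$. By Hoeffding's inequality it violates (T1) with probability at most $e^{-N\zeta^2/2}$. As $N\ge CA\log A/k$, a union bound applies.

For (T2), the summands have norm $k$ and total variance at most $k^2d$. The matrix Bernstein inequality [17] bounds the failure probability by $2A\exp(-\Omega(\zeta^2d/k^2))$. ∎

From now on the offers are typical. Both properties hold simultaneously for all choices of the adversary.

**Lemma 5.** *Let $\mu(S)\le(\varepsilon/(20kK))^2$. At most $|S|/2$ alternatives $a$ lie on more than $\varepsilon d_a/4$ honest ballots that meet $S\setminus\{a\}$.*

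*Proof.* Let $M$ be the off-diagonal part of the matrix in (T2). Then $\|M-\mathbb EM\|\le2\zeta d$, and the entries of $\mathbb EM$ are at most $dk/A$. Thus $\|M\mathbf 1_S\|_2\le d\sqrt{|S|}\,(2\zeta+k\sqrt{\mu(S)})$. Each alternative in question has $(M\mathbf 1_S)_a>\varepsilon d/(4K)$, and the bound follows by squaring. ∎

### A.2 Observations

An *observation* is a ballot $n$ together with an ordered tuple $(a_1,\dots,a_h)$ of distinct elements of $A_n$. Its weight is
$$\frac1{Nk\,(|A_n|-1)\cdots(|A_n|-h+1)}.$$
Let $P$ be the resulting measure and $H$ its honest part. Both are invariant under permuting positions, and $H\le H_0$ on tuples. Each ballot of size at least $h$ that scores $a$ gives weight $1/(dA)$ to the event $a_1=a$. So, under the hypotheses of Theorem 1,
$$H(E)\le U(E)+\zeta\quad\text{for simple }E,\tag{1}$$
$$\frac1{KA}\le H(a_1=a)\le P(a_1=a)\le\frac4A,\tag{2}$$
$$H(a_1=a)\ge(\alpha+\varepsilon/4)\,P(a_1=a).\tag{3}$$
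The algorithm tries every $N$ up to the number of voters, and skips values for which the last inequality of (2) fails. It discards any prediction or branch that divides by zero.

### A.3 Blocks

Let $s=1/(32K^2)$, and let $\Lambda=\Lambda(k,K,\varepsilon)$ be large. Choose sufficiently small rationals $\eta_1<\dots<\eta_{2K}\le s/(4K)$ with $\eta_{i+1}=\Lambda\eta_i$.

Let $j$ be the largest index for which $[A]$ has a partition into $j$ *blocks* $D_1,\dots,D_j$, each of measure at least $s$, such that the tuples not contained in a block have $H$-weight at most $\eta_j$. The trivial partition shows that $j$ exists. Fix such a partition and put $\eta=\eta_j$. The algorithm tries every $j$, and does not know the blocks.

If a block had $\mu(D)\le1/(2K)$, then (1) and (2) would give
$$H(a_1\in D,\ a_2\notin D)\ge\mu(D)/K-\mu(D)^2-\zeta>\eta.$$
So every block has measure above $1/(2K)$, and $j<2K$. By maximality of $j$, if $S$ is a subset of a block $D$ with $\mu(S)\ge s$ and $\mu(D\setminus S)\ge s$, then
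$$H(\text{tuples inside }D\text{ that meet both }S\text{ and }D\setminus S)>(\Lambda-1)\eta.\tag{4}$$

Normalize $\theta$ as in Definition 3. The *bulk* is $\{a:|\theta_a|\le1/\eta\}$. A tuple is *well placed* if it lies in the bulk, lies in one block, and has scores pairwise at least $\eta$ apart. By (1) and spread, the other tuples have $H$-weight $O(\eta)$.

A *copy* of $\theta$ is a vector $\varphi$ that equals $\lambda_i\theta+\lambda_i'$ on each $D_i$, where $|\lambda_i-1|\le\frac12$ and $|\lambda'_i-10i/\eta|\le1/\eta$. On the bulk of $D_i$, a copy is within $2.5/\eta$ of $10i/\eta$. These values lie in $I=[0,20K/\eta]$ and reveal the block.

A *list system* assigns a finite set $Y_a\subset\mathbb Q$ to each alternative. It is *$\Delta$-accurate* for $\varphi$ at $a$ if $a$ is in the bulk and some element of $Y_a$ is within $\Delta$ of $\varphi_a$. Vectors count as list systems of size one. We write
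$$t(x;a,b,c)=\frac{x_a-x_b}{x_c-x_b}.$$

## Appendix B. Proof of Theorem 1

### B.1 Decoding Lists

**Lemma 6.** *There is a constant $\Gamma$, independent of $q$ and $\delta$, with the following property. Suppose each list consists of $q$ points of $\delta\mathbb Z$, with $q$ constant, and the system is $\delta$-accurate for a copy $\varphi$ outside a set of measure $O(\eta)$. Then one can compute constantly many vectors with entries from the lists, one of which is $\Gamma\delta$-accurate for $\varphi$ outside a set of measure $O(\eta)$.*

*Proof.* Write $Y_a=\{y_a(1),\dots,y_a(q)\}$. If the system is accurate at $a$, give $a$ a *label* $u(a)$ with $|y_a(u(a))-\varphi_a|\le\delta$. Otherwise set $u(a)=0$. Labels are used only in the analysis.

**The procedure.** Consider an observation with reported scores $p_1,\dots,p_h$. If they are distinct, with all gaps at least $\eta^2/2$ times their range, its *type* is
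$$R=\{(u_1,\dots,u_h)\in[q]^h:\ \exists\text{ affine }\ell\ \ \forall i:\ |y_{a_i}(u_i)-\ell(p_i)|\le\delta\}.$$
Otherwise its type is empty. Types have two properties:

- If an observation is honest and well placed, and its labels are nonzero, then its tuple of labels belongs to its type.
- Fixing two coordinates of a member of $R$ leaves at most $\kappa=11/\eta^2$ choices for any third coordinate. Indeed, two lines within $2\delta$ of each other at two of the $p_i$ are within $8\delta/\eta^2$ at the others.

Call $u,u'$ *close at $a$* if $|y_a(u)-y_a(u')|\le(\Gamma-1)\delta$. Partition the alternatives according to their sets of close pairs. Refine this partition by applying Lemma 2 to the measures $P_R$, the restrictions of $P$ to each type. For every choice of one index $u_C\in[q]$ per class $C$, output the vector with $x_a=y_a(u_C)$ for $a\in C$.

Call a cell *thin* if $P(Z)\le U(Z)/\eta$. Let $\tau_*=(\eta/\kappa)^{\lceil1/\eta\rceil}$. We choose $\xi$ in Lemma 2 so that
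$$(q+1)^2\sum_R\sum_{Z\text{ thin}}\operatorname{dev}(P_R,Z)\le\eta^2\tau_*.\tag{5}$$

**Step 1: heavy and light labels.** The *frequency* of a label in a class is the fraction of members that carry it. Consider the $\lceil1/\eta\rceil$ disjoint ranges $[(\eta/\kappa)^{i+1},(\eta/\kappa)^i)$ for $0\le i<\lceil1/\eta\rceil$. One of them, say $[\tau\eta/\kappa,\tau)$, contains the frequency of the label of at most $\eta A$ alternatives. Note that $\tau\ge\tau_*$.

A nonzero label is *heavy* in a class if its frequency is at least $\tau$, and *light* if its frequency is below $\tau\eta/\kappa$. We use the same words for the alternatives that carry it. A class has at most $1/\tau$ heavy labels.

**Step 2: good observations.** Call a pair $(Z,R)$ *ambiguous* if $R$ contains two tuples of heavy labels with the same second label and with first labels that are not close. An observation is *good* if:

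- it is honest and well placed;
- its cell is thin;
- its members are all heavy or all light;
- its cell and type are not ambiguous.

We claim that the honest observations that are not good have weight $O(\eta)$. Cells that are not thin have $U$-measure at most $4\eta$, so (1) handles them. Members that are neither heavy nor light are handled by (2). Two cases remain.

*Mixed observations.* Suppose the labels belong to the type, $a_i$ is heavy and $a_{i'}$ is light. Fix a thin cell, a type, and the label at a third position. The possible $a_{i'}$ then form at most a fraction $\tau^{-1}\cdot\kappa\cdot\tau\eta/\kappa=\eta$ of their class. Summing over the third label bounds the weight by $\eta P_R(Z)+q\operatorname{dev}(P_R,Z)$. The total is $O(\eta)$ by (5).

*Ambiguous observations.* For an honest, well-placed observation we may use $\theta$ as the abscissa. For each of the two label tuples, take the line through its points at positions 1 and 3. These two lines differ by more than $(\Gamma-1)\delta$ at $\theta_{a_1}$, and by at most $\kappa\delta$ at $\theta_{a_2}$. Their difference therefore has slope at least $(\Gamma-1-\kappa)\delta\eta/2$ in absolute value.

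So $\theta_{a_2}$ lies in an interval of length at most $4\kappa/((\Gamma-1-\kappa)\eta)$, determined by $a_1$, $a_3$ and four heavy labels. Given $a_1$ and $a_3$, there are at most $\tau_*^{-4}$ such intervals. Choose $\Gamma$ large in terms of $K$ and $\eta$ only. Then spread and (1) bound the weight by $O(\eta)$. This proves the claim.

Call $a$ *sound* if the good observations with $a_1=a$ have weight at least
$$\alpha P(a_1=a)+\frac{\varepsilon}{8KA}.$$
By (2), (3) and the claim, the unsound alternatives have measure $O(\eta)$. Every sound alternative is heavy or light.

**Step 3: few classes are separated.** Call a class $C$ *separated* if it contains two sets $S,S'$ of sound alternatives, each of size at least $\eta\tau|C|$, with the following property. For each thin cell $Z=C\times C_2\times\cdots$ and each type $R$, there is $T\subseteq C_2$ such that the good observations of that cell and type satisfy
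$$a_1\in S\Rightarrow a_2\in T,\qquad a_1\in S'\Rightarrow a_2\notin T.$$
Let $W_C$ be the $P$-weight of the thin cells with first class $C$. Let $e_C$ be the sum of their deviations over all types. Consider
$$\Sigma=\frac{|C|}{|S|}P(\text{good},\,a_1\in S)+\frac{|C|}{|S'|}P(\text{good},\,a_1\in S').$$
The relative sizes of $T$ and $C_2\setminus T$ sum to one, so $\Sigma\le W_C+2e_C/(\eta\tau)$. On the other hand, $P(a_1\in S)\ge W_C|S|/|C|-e_C$, and likewise for $S'$. Soundness and $\alpha\ge\frac12$ then give
$$\Sigma\ge W_C-\frac{e_C}{\eta\tau}+\frac{\varepsilon\mu(C)}{4K}.$$
Hence $\mu(C)=O(e_C/(\eta\tau))$. By (5), the separated classes have total measure $O(\eta)$.

We use two kinds of pairs $(S,S')$:

- **(a)** The sound heavy members and the sound light members. Take for $T$ the heavy members of $C_2$.
- **(b)** The sound members carrying $u$, and those carrying $u'$, where $u,u'$ are heavy and not close. Take for $T$ the members of $C_2$ whose label follows $u$ in some all-heavy tuple of $R$. This works because good observations are not ambiguous.

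In a class that is not separated, every such pair has a set of size below $\eta\tau|C|$.

**Step 4: few alternatives are light.** Let $\mathcal L$ be the union of the classes in which less than a fraction $\eta$ of the members are sound and heavy. By (a), $\mathcal L$ differs from the set of sound light alternatives by measure $O(\eta)$.

A good observation that starts at a light alternative has only light members. Soundness and (2) therefore give
$$P(\text{good, inside }\mathcal L^h)\ge\alpha P(a_1\in\mathcal L)+\frac{\varepsilon\mu(\mathcal L)}{8K}-O(\eta).\tag{6}$$

Now fix a thin cell $Z\subseteq\mathcal L^h$ and a nonempty type $R$ with $P_R(Z)>0$. Fix one observation of type $R$, on a tuple $(a^*_1,\dots,a^*_h)$, with reported scores $p_i$. Draw $(a_1,\dots,a_h)$ from $P_R$ conditioned on $Z$. Put $X_i=y_{a_i^*}(u(a_i))$, with $X_i=0$ for the label $0$. Let $\nu_i$ be the law of the same quantity when $a_i$ is uniform in $C_i$.

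Lemma 1 applies with
$$\omega=(q+1)^2\,\frac{\operatorname{dev}(P_R,Z)}{P_R(Z)},\qquad\gamma_i=\eta+(\text{fraction of }C_i\text{ that is not light}),$$
because an interval of length $2\delta$ contains at most three list entries. For a good observation the labels belong to $R$, so the points $(p_i,X_i)$ are within $\delta$ of a line.

Multiply the bound of Lemma 1 by $P_R(Z)$ and sum over $Z$ and $R$. By (2) and (5), the left side of (6) is at most $\alpha P(a_1\in\mathcal L)+O(\eta)$. Hence $\mu(\mathcal L)=O(\eta)$.

**Step 5: conclusion.** Let $C$ be a class outside $\mathcal L$ that is not separated. Some heavy label $u_C$ is carried by at least $\eta\tau|C|$ sound members. By (b), at most $\eta|C|$ sound members carry heavy labels that are not close to $u_C$. The output with these indices is $\Gamma\delta$-accurate at all other sound heavy members of $C$. The remaining alternatives have total measure $O(\eta)$. ∎

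### B.2 Pruning and Gluing

**Lemma 7.** *There are constants $q_0,\Gamma',\Delta_0$ with the following property. Suppose a family $\mathcal X$ contains a vector that is $\Delta$-accurate for a copy outside measure $O(\eta)$, where $\Delta\le\Delta_0$. Then, in time polynomial in the input and $|\mathcal X|$, one can compute list systems of size at most $q_0$, one of which is $\Gamma'\Delta$-accurate for some copy outside measure $2Ks$. Their number is bounded by a polynomial in $A$ that does not depend on $\mathcal X$.*

*Proof.* **The committee.** For each observation, min-max normalize its $h$ reported scores to $\hat p_1,\dots,\hat p_h$, using zeros if they are all equal. The observation ranks the vectors $x\in\mathcal X$ by the loss
$$\min_{f\text{ affine}}\ \max_i|f(x_{a_i})-\hat p_i|,$$
with ties broken arbitrarily. Choose a committee of size at most $r=\lceil64/\eta\rceil$ by Lemma 3.

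The accurate vector has loss at most $2\Delta/\eta$ on all honest observations except for weight $O(\eta)$. Outside a further weight $\eta$, some committee member does at least as well.

Put $w=4\Delta/\eta^2$. Say that $x$ *fits* a tuple if $|f(x_{a_i})-\theta_{a_i}|\le w$ for all $i$ and some affine $f$. Let $\mathcal F$ be the set of well-placed tuples fitted by some committee member. It is invariant under permutations, and
$$H(\mathcal F^c)=O(\eta).\tag{7}$$
No $O(\eta)$ bound in this appendix depends on $\Lambda$. We may therefore fix $\Lambda$ so that (7) is at most $(\Lambda-2)\eta$.

**Interpolation.** Suppose $a,b,c$ are in the bulk, $|\theta_b-\theta_c|\ge\gamma$ with $\gamma\le1$, and some affine image of $x$ is within $\gamma/4$ of $\theta$ at all three. Then $t=t(x;a,b,c)$ satisfies $|t|,|1-t|\le6/(\eta\gamma)$. So every affine function $e$ satisfies
$$|e(x_a)|\le\frac{12}{\eta\gamma}\max\{|e(x_b)|,|e(x_c)|\}.\tag{8}$$
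We take $\Delta_0$ small enough for every use of (8) below.

**Patches.** Fix a block $D=D_i$. A *patch* is a set
$$\{a\in D\cap\text{bulk}:\ |f(x_a)-\theta_a|\le25w/\eta^2\},$$
where $x$ is a committee member and $f$ is affine.

*Claim.* Let $S,S'\subseteq D$ satisfy $H(\mathcal F,\ a_1\in S,\ a_2\in S')\ge c_0$ for a constant $c_0>0$. Then some patch contains a well-placed tuple and meets each of $S$ and $S'$ in measure at least $c_0/(4r)$.

To see this, use (1) to find one member $x$ that fits a subset $E$ of these tuples with $U(E)>c_0/(2r)$. The tuples of $E$ whose first entry has fewer than $c_0A/(4r)$ replacements staying in $E$ have measure at most $c_0/(4r)$. The same holds for the second entry. So some tuple of $E$ has at least that many replacements in both positions.

Let $f$ fit this tuple. Each replaced tuple is fitted by some $f'$, and $|f-f'|\le2w$ at two common entries whose scores are at least $\eta$ apart. By (8), the new entry lies in the patch of $(x,f)$. This proves the claim.

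**Covering the block.** Let $D^+$ be the set of $a\in D$ with $H(\mathcal F,a_1=a)\ge1/(2KA)$. By (2) and (7), $\mu(D^+)\ge1/(4K)$. The claim, applied to $D^+$ and $D$, gives a patch $T_1$ such that $\mu(T_1\cap D^+)$ is at least a positive constant.

Suppose $S=T_1\cup\dots\cup T_l$ has been built and $\mu(D\setminus S)\ge s$. If $\mu(S)<s$, then (1) gives
$$H(\mathcal F,\ a_1\in S,\ a_2\in D\setminus S)\ge\mu(T_1\cap D^+)\Big(\frac1{2K}-s\Big)-\zeta.$$
If $\mu(S)\ge s$, then (4), (7) and symmetry bound the same weight below by $\eta/h^2$.

In both cases the claim gives a patch $T_{l+1}$ that meets each of $S$ and $D\setminus S$ in measure at least a fixed constant $c_1>0$. After at most $1/c_1$ such steps, $\mu(D\setminus S)<s$.

**Calibrating the patches.** Let $x^l$ be the committee member that defines $T_l$. We construct affine maps $f_l$ such that $f_l(x^l)$ is within a constant multiple of $\Delta$ of one common copy $\varphi$ on $T_l$.

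Take $b,c\in T_1$ with scores at least $\eta$ apart. Round $\theta_b+10i/\eta$ and $\theta_c+10i/\eta$ to the nearest multiples $y_b,y_c$ of $\eta/2$. On $D$, let $\varphi$ be the affine image of $\theta$ that takes the values $y_b,y_c$ at $b,c$. It meets the requirements for a copy. Let $f_1$ send $x^1_b,x^1_c$ to $y_b,y_c$. Inequality (8) gives the required accuracy on $T_1$.

For a later patch $T_l$, its intersection with the earlier patches has measure at least $c_1$. By spread, this intersection contains $b,c$ with $|\theta_b-\theta_c|\ge c_1/(2K)$. Define $f_l$ by matching the values that earlier maps gave to $b$ and $c$. By (8), the error bound grows by at most a constant factor. The number of patches is bounded, so the final error is at most $\Gamma'\Delta$ for a constant $\Gamma'\ge1$.

Let $Y_a$ consist of the values $f_l(x^l_a)$, over all patches of all blocks. This system is accurate outside measure $js\le2Ks$. It is determined by constantly many committee members, alternatives, patch indices and points of $(\eta/2)\mathbb Z\cap I$. The algorithm enumerates all these choices, so it does not need to know the patches. ∎

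### B.3 Repairing Lists

The next lemma prevents the exceptional sets from accumulating over the rounds.

**Lemma 8.** *Suppose a list system of size at most $q_0$ is $\Delta$-accurate for a copy $\varphi$ outside measure $2Ks$. Let $\delta=\Delta/M$ for a constant $M\ge1$. Then one can compute lists of $q$ points of $\delta\mathbb Z$, with $q$ constant, that are $\delta$-accurate for $\varphi$ outside measure $O(\eta)$.*

*Proof.* Each observation makes the following *predictions* for $a_1$, each carrying the weight of the observation:
$$y+t(v_n;a_1,a_2,a_3)\,(y'-y),\qquad y\in Y_{a_2},\ y'\in Y_{a_3}.$$
For each $a$, keep the points of $\delta\mathbb Z\cap I$ that have prediction weight at least $1/(2KA)$ within distance $5\Delta/\eta^2$. The total prediction weight is at most $4q_0^2/A$, and each prediction is near $O(M/\eta^2)$ grid points. So at most a constant number $q$ of points are kept. Pad the lists to size exactly $q$.

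An honest, well-placed observation with accurate lists at $a_2$ and $a_3$ makes a prediction within $4\Delta/\eta^2$ of $\varphi_{a_1}$. By (2), the grid point nearest to $\varphi_a$ is therefore kept, unless one of the following families of honest observations with $a_1=a$ has weight at least $1/(4KA)$.

The first family consists of those that are not well placed. It has this much weight only for a set of $a$ of measure $O(\eta)$.

The second consists of those with an inaccurate list at $a_2$ or $a_3$. If it has this much weight for all $a$ in a set $E$, then (1) gives
$$\frac{\mu(E)}{4K}\le4Ks\,\mu(E)+\zeta=\frac{\mu(E)}{8K}+\zeta.$$
Thus $\mu(E)\le8K\zeta$. ∎

### B.4 Exact Completion

**Lemma 9.** *Suppose a rational subspace $V$ of dimension below $4K$ contains a vector $w^*$ that equals $\theta$ outside measure $O(\eta)$. Then one can compute polynomially many subspaces of dimension below $4K$, one of which contains $\theta$.*

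*Proof.* Maintain a subspace $W\subseteq V$ and linear forms $f_a$ on $V$. Initially $W=V$ and $f_a(w)=w_a$. In each round, an observation predicts for $a_1$ the form
$$f_{a_2}+t(v_n;a_1,a_2,a_3)\,(f_{a_3}-f_{a_2}).$$
The algorithm may repeatedly choose two predictions that differ on $W$, and replace $W$ by the subspace on which they agree. It then replaces each $f_a$ by a prediction whose restriction to $W$ is shared by more than half of the weight $P(a_1=a)$, or by $0$ if there is none.

After $\lceil\log_2A\rceil+1$ rounds it outputs $\{(f_a(w))_a:w\in W\}$. Each branch restricts $W$ fewer than $4K$ times, so there are polynomially many branches. A round multiplies the bit length of the forms by a constant and adds $O(B)$, so bit lengths stay polynomial.

Follow the branch that restricts $W$ exactly when two predictions differ on $W$ but agree at $w^*$. Then $w^*$ stays in $W$. Moreover, all predictions for $a$ that take the value $\theta_a$ at $w^*$ coincide on $W$.

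Let $S=\{a:f_a(w^*)\ne\theta_a\}$. Since $\theta$ has distinct entries, an honest ballot that avoids $S\setminus\{a\}$ makes only correct predictions for $a$. By Lemma 5 and (3), for all but $|S|/2$ alternatives the correct predictions have a share of at least $(1-\varepsilon/4)(\frac12+\varepsilon/4)>\frac12$. So $|S|$ is at least halved in each round, and $S$ is finally empty. ∎

### B.5 Assembling the Proof

Give every alternative the list $\delta\mathbb Z\cap I$, with $\delta=\Delta_0/\Gamma$. Lemma 6 yields a family containing a vector that is $\Delta_0$-accurate for a copy outside measure $O(\eta)$.

Given such a family with accuracy $\Delta$, apply Lemma 7. To each resulting list system apply Lemma 8 with $M=2\Gamma\Gamma'$, and then Lemma 6. The new family has accuracy $\Delta/2$, again outside measure $O(\eta)$. The hidden factor is the same in every round, because the conclusion of Lemma 8 depends only on the bound $2Ks$.

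The size of the family is bounded by the same polynomial in every round. Its entries are bounded points of the current grid, so they have $O(\log(1/\Delta))$ bits plus a constant.

Run $2B$ rounds plus a large constant number. Let $x$ be the accurate vector of the last family. Put
$$\hat D_i=\{a:\ |x_a-10i/\eta|\le4/\eta\}.$$
On the alternatives where $x$ is accurate, $\hat D_i$ agrees with $D_i$. By spread, each block contains two such alternatives $b_i,c_i$ with scores at least $\eta$ apart.

The ratio $t(\theta;a,b_i,c_i)$ is a fraction with denominator at most $2^{B+1}$. At every accurate $a\in D_i$, it is within less than $2^{-2B-3}$ of $t(x;a,b_i,c_i)$. For $a\in\hat D_i$, let $\hat t_a$ be a fraction with denominator at most $2^{B+1}$ that is nearest to $t(x;a,b_i,c_i)$. Continued fractions compute it, and it equals the true ratio at the accurate alternatives.

The span of the vectors $\mathbf 1_{\hat D_i}$ and $\hat t\,\mathbf 1_{\hat D_i}$ has dimension at most $2j<4K$. It contains a vector equal to $\theta$ outside measure $O(\eta)$.

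The algorithm forms this span for every $x$ in the family and all choices of the $b_i,c_i$. It applies Lemma 9, and adds the constant vectors to each output subspace. One of the resulting subspaces contains $\theta$ and all its affine images.

The bounds on running time used only the last inequality of (2), which the algorithm checks. They therefore hold on every profile. Together with Lemma 4, this proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Each group runs the algorithm of Theorem 1 with parameters $(k,2K,\varepsilon/2)$. The listed subspaces contain the constant vectors, so $F$ depends only on equivalence classes.

**Running time.** Outside the listed subspaces, $F=0$. Inside a listed subspace $V$, each of the following conditions is determined by the signs of polynomially many linear forms: being constant, being supported by a given ballot, and lying in another listed subspace. All these forms can be chosen to vanish on constant vectors.

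Since $\dim V$ is bounded, the resulting hyperplane arrangement has polynomially many faces, and they can be enumerated in polynomial time. The function $F$ is constant on each face. A face of nonconstant vectors is a single equivalence class if it has dimension two, and contains several classes otherwise. This determines the two largest values of $F$ over classes, and the maximizing class when it is unique.

**Resilience.** Fix the seed and replace one ballot. Only one group is affected, so $g$ changes by at most $1/m$. Each ratio in the definition of $F$ also changes by at most $1/m$. Hence $F$ changes by at most $1/m$, and $G$ by at most $2/m$.

Unless the two profiles have different winning classes, each output score therefore moves by at most
$$\frac4\varepsilon\cdot\frac2m\cdot\frac12\le L.$$
Suppose instead that $\theta'$ wins before the change and $\theta''\not\sim\theta'$ wins after it. Using subscripts 1 and 2 for the two profiles,
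$$G_1(\theta')+G_2(\theta'')\le F_1(\theta')-F_1(\theta'')+F_2(\theta'')-F_2(\theta')\le\frac2m.$$
The sup norms of the two outputs then sum to at most $L$.

**Recovery.** Fix a group. Membership in it is independent of the offers, so, given their number, its offers are independent and uniform. Apply Chernoff bounds over the seed, conditionally on the profile. Since $d_a/m\ge d/(Km)$ is a large multiple of $\log A$, the following hold except with probability $A^{-3}$:

- the group has between $N/(2m)$ and $3N/(2m)$ offers;
- on every $a$, it has at least $(1-\varepsilon/8)d_a/m$ honest ballots;
- on every $a$, it has at most $(\beta+\varepsilon/8)d_a/m$ malicious ballots.

As $\rho\le1$, the hypothesis gives $\beta\le\beta_k-\varepsilon$. The group is thus an instance of Definition 2 with parameter $2K$ and attack ratio at most $\beta_k-\varepsilon/2$. By Theorem 1, it fails to list a subspace containing $\theta$ with probability at most $2A^{-3}$. Markov's inequality gives $g(\theta)\ge1-\varepsilon/4$, except with probability $8A^{-3}/\varepsilon\le1/A$.

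On this event, since $m\le d_a\le n_a\le(1+\beta)d_a$,
$$F(\theta)\ge\frac1{1+\beta}-\frac\varepsilon4.$$
For any $\theta'\not\sim\theta$, some alternative $a$ has at least $\rho d_a$ honest ballots that do not support $\theta'$. Hence
$$F(\theta')\le1-\frac\rho{1+\beta}\le\frac{1-\varepsilon}{1+\beta}.$$
It follows that $G(\theta)\ge\varepsilon/4$, and the output is $\bar\theta$. ∎

## Appendix D. Proof of Proposition 2

We may assume $\varepsilon<1$. Let $\gamma=(\varepsilon/(20kK))^2$, and let the offers be typical for a sufficiently small $\zeta$. Fix a preference $\theta'\not\sim\theta$, and view each alternative as the point $(\theta_a,\theta'_a)$. An honest ballot that supports $\theta'$ is collinear.

If all the points are collinear, the line has negative slope and no honest ballot supports $\theta'$. Otherwise, let $T\ne[A]$ be a largest collinear set. There are three cases.

*Case 1: $\mu(T^c)\le\gamma$.* By Lemma 5, there is some $a\in T^c$ such that at least a fraction $1-\varepsilon/4$ of its honest ballots have all their other members in $T$. These ballots are not collinear.

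*Case 2: $\mu(T)\le\gamma$.* Collinear triples have uniform measure at most $\gamma+1/A$. By (1), the ballots supporting $\theta'$ have $H$-weight at most $2\gamma$, out of a total of at least $1/K$. So on some alternative they form at most a fraction $2K\gamma\le\varepsilon$ of the honest ballots.

*Case 3: both $T$ and $T^c$ have measure above $\gamma$.* A line through a point outside $T$ meets $T$ at most once. So collinear tuples with $a_1\in T$ and $a_2\notin T$ have uniform measure at most $2/A$. By (1), at most $k^2(2/A+\zeta)N$ honest ballots support $\theta'$ and meet both sets.

Let $S$ be whichever of $T$ and $T^c$ has the smaller volume. Then $\operatorname{vol}(S)\ge\gamma Nk/K$. The honest ballots that leave $S$ account for at least $\Phi\operatorname{vol}(S)$ incidences with $S$, and those supporting $\theta'$ account for at most $\varepsilon\operatorname{vol}(S)$ of them. Hence some $a\in S$ has at least $(\Phi-\varepsilon)d_a$ honest ballots that do not support $\theta'$. ∎
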